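# INTEGER HULLS WITH BOUNDED COLUMN SUMS: THE SET COVER CONJECTURE HOLDS FOR LINEAR EXTENDED FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $A\in\mathbb N^{m\times n}$ has no zero column, the integer hull of $\{x\ge0\mid Ax=b\}$ is a projection of a flow polytope with at most $n\prod_i(b_i+1)$ inequalities. We prove that no smaller power of this product suffices, even for $b=(1,\dots,1)$ and bounded column sums. For every $\varepsilon>0$, every sufficiently large fixed $k$ and all large multiples $m$ of $k$, each exact linear extended formulation for the partitions of an $m$-set into $k$-sets has at least $2^{(1-\varepsilon)m}$ inequalities. This is an unconditional polyhedral counterpart of the Set Cover Conjecture. The bound already holds for the first Chvátal closure. It also gives, for every large capacity $b$, a knapsack polytope with $(\log b)^{O_\varepsilon(1)}$ items that requires $b^{1-\varepsilon}$ inequalities.

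## 1. Introduction

Let $A\in\mathbb N^{m\times n}$ have no zero column, let $b\in\mathbb N^m$, and put

$$\mathrm P:=\{x\in\mathbb R^n\mid Ax=b;\ x\ge0\},\qquad \mathrm P_1:=\operatorname{conv}(\mathrm P\cap\mathbb Z^n).\tag{1.1}$$

Lasserre [15] described the integer hull $\mathrm P_1$ as a linear image of the set of certificates

$$z^b-1=\sum_{j=1}^nQ_j(z)(z^{A_j}-1),\tag{1.2}$$

where the polynomials $Q_j$ have nonnegative coefficients. These certificates are network flows. His proof uses a monomial $z^\alpha$ of $Q_j$ only when $\alpha+A_j\le b$. Write $\operatorname{xc}(Q)$ for the *extension complexity* of a polyhedron $Q$, the least number of inequalities in a linear system whose solution set projects onto $Q$. Then

$$\operatorname{xc}(\mathrm P_1)\le n\,\Pi(b),\qquad \Pi(b):=\prod_i(b_i+1)\le2^{\sum_ib_i}.\tag{1.3}$$

Remark 3.2 of [15] singles out the programs in which both $\sum_i b_i$ and the column sums of $A$ are bounded. We ask what happens when only the column sums are bounded. There are then polynomially many distinct columns, and one may hope for a formulation much smaller than (1.3).

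The basic case is $b=(1,\dots,1)$. This is set partitioning, and (1.2) is the dynamic program over the $2^m$ subsets. The *Set Cover Conjecture* of Cygan et al. [5] asserts that for every $\varepsilon>0$ there is a $k$ such that covering by sets of size at most $k$ cannot be solved in time $O(2^{(1-\varepsilon)m})$. It is incompatible with the asymptotic rank conjecture (Björklund and Kaski [4], Pratt [18]), so it is not clear which base to expect for linear programs.

Exponential lower bounds on extension complexity begin with Fiorini et al. [7]. They were transferred to three-dimensional matching and to knapsack polytopes in [1, 17], and the recent preprint [6] obtains knapsack bounds exponential in the number of items. The closest result to ours is that of Rothvoss [19], who proved $\operatorname{xc}(\mathrm P_1)\ge2^{\Omega(m)}$ for perfect matchings, that is, for column sums two. These results do not determine the base of the exponential. Kwan, Sauermann and Zhao [14] obtain nearly sharp bounds for other polytopes, of low dimension. To our knowledge, no bound with base approaching 2 was known for bounded column sums.

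**Contribution.** We prove that the optimal base tends to 2 as the bound on the column sums grows (Theorem 3.1). The result covers all exact linear extended formulations and uses no complexity assumption. It applies to every polyhedron between $\mathrm P_1$ and the first Chvátal closure $\mathrm P'$ of $\mathrm P$. Thus, on these instances, one round of cutting planes is nearly as expensive to describe as the integer hull.

We then deduce the lower bound $\Pi(b)^{1-\varepsilon}$, with only $(\log\Pi(b))^{O_\varepsilon(1)}$ columns, whenever $\Pi(b)$ is large and each $b_i+1$ is large or a power of two (Corollary 3.6). This includes knapsack polytopes, as well as the packing, covering and 0-1 versions.

## 2. Notation and preliminary results

Logarithms are in base 2, and $[N]:=\{1,\dots,N\}$. For a prime $p$ and $a\in\mathbb F_p$, put $\chi(a):=e^{2\pi ia/p}$. For $u\in\mathbb F_p^m$ and $B\subseteq[m]$, put $u(B):=\sum_{i\in B}u_i$. The number of nonzero entries of a vector $z$ is $|z|$. A *rectangle* is the product of a set of rows and a set of columns. For a matrix $\Phi$, the sum of its entries in a rectangle $R$ is $\Phi(R)$.

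### 2.1. Two known results

The first is the hyperplane separation bound (see [19]).

**Lemma 2.1.** *Let $\Sigma$ be the matrix of values of finitely many affine functions, nonnegative on a polyhedron $Q$, at finitely many points of $Q$. Suppose that its entries are at most $\ell$. If $\langle\Phi,\Sigma\rangle\le-a$ and $\Phi(R)\ge-\rho$ for all rectangles $R$, where $a,\rho>0$, then $\operatorname{xc}(Q)+1\ge a/(\ell\rho)$.*

Indeed, by Yannakakis's argument [22], $\Sigma$ is a sum of $\operatorname{xc}(Q)+1$ nonnegative matrices of rank at most one. Each of them is $\ell$ times a convex combination of indicators of rectangles.

The second combines the Balog–Szemerédi–Gowers theorem [20, §2.5] with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [10, 11]. The latter states that a set $A'\subseteq\mathbb F_p^d$ with $|A'+A'|\le K|A'|$ is covered by $(2K)^{O_p(1)}$ cosets of a subspace of size at most $|A'|$.

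**Theorem 2.2.** *For each prime $p$ there is a constant $C$ with the following property. If a nonempty set $A\subseteq\mathbb F_p^d$ contains at least $|A|^3/K$ solutions of $a_1-a_2=a_3-a_4$, then some coset of a subspace $L$ with $|L|\le|A|$ contains at least $(2K)^{-C}|A|$ points of $A$.*

### 2.2. Approximate duality

We need a weighted form of the approximate duality lemma of Ben-Sasson, Lovett and Ron-Zewi [2] (see [3] for other moduli). The proof follows theirs.

**Lemma 2.3.** *Fix a prime $p$ and $\xi>0$, and let $d$ be large. Let $\alpha,\beta$ be probability measures on $\mathbb F_p^d$ with $|\mathbb E_{u\sim\alpha,x\sim\beta}\,\chi(\langle u,x\rangle)|\ge1/d$. Then there is a subspace $L$ such that some coset of $L$ has $\alpha$-measure at least $p^{-\xi d}$, and some coset of $L^\perp$ has $\beta$-measure at least $p^{-\xi d}$.*

*Proof.* Put $\widehat\beta(u):=\mathbb E_{x\sim\beta}\chi(\langle u,x\rangle)$ and fix an integer $s>2C/\xi$. Implied constants may depend on $p$ and $s$. Starting from $\alpha_0:=\alpha$, we construct measures $\alpha_j$ and sets $A_j$ for $j\le s$.

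Suppose that $\mathbb E_{\alpha_j}|\widehat\beta|\ge\kappa=d^{-O(1)}$. Discard the points where $|\widehat\beta|<\kappa/2$ or $\alpha_j<\kappa p^{-d}/4$, and split the others into $O(d)$ dyadic level sets of $\alpha_j$. One level set $A_j$ has $\alpha_j(A_j)\ge d^{-O(1)}$. The uniform measure on $A_j$ is then at most $d^{O(1)}\alpha_j$.

Let $\alpha_{j+1}$ be the law of $u-u'$, with $u,u'$ independent and uniform in $A_j$. For suitable numbers $c_u$ of modulus one, Cauchy–Schwarz gives

$$\kappa^2/4\le\big|\mathbb E_x\mathbb E_u\,c_u\chi(\langle u,x\rangle)\big|^2\le\mathbb E_{u,u'}|\widehat\beta(u-u')|.$$

So the construction continues.

Some $j<s$ has $|A_{j+1}|\le p^{d/s}|A_j|$. Then $A_j$ contains at least $|A_j|^4\alpha_{j+1}(A_{j+1})^2/|A_{j+1}|$ solutions of $a_1-a_2=a_3-a_4$. By Theorem 2.2, a coset $u_0+L$ with $|L|\le|A_j|$ contains a fraction at least $d^{-O(1)}p^{-Cd/s}$ of $A_j$.

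Passing to the difference of two independent copies does not increase the largest mass of a coset of $L$. Going back to $\alpha_0$, we find a coset of $\alpha$-measure at least $d^{-O(1)}p^{-Cd/s}$. Finally,

$$d^{-O(1)}p^{-Cd/s}\le\mathbb E_{u\in u_0+L}|\widehat\beta(u)|^2\le\Pr_{x,x'\sim\beta}[x-x'\in L^\perp],$$

which gives the required coset of $L^\perp$. $\square$

### 2.3. Sampling

Sampling coordinates nearly preserves the min-entropy rate (Nisan and Zuckerman [16], Vadhan [21]). We need this also for the blocks of a partition. The blocks are dependent and range over an unbounded alphabet, and we cannot afford to lose a constant number of bits per element.

**Proposition 2.4.** *Let $h,\delta,\eta>0$, and let $K,k$ be sufficiently large in terms of these. Let $n_1,\dots,n_K$ be positive integers with $n_{i+1}\ge2n_i$, and let $S$ be sufficiently large in terms of all these data. Let $X=(X_1,\dots,X_S)$ be random, of one of two kinds.*

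(i) *Each $X_j$ lies in a fixed set of size $D$, and each value of $X$ has probability at most $2^{hkS}D^{-S}$.*

(ii) *$X$ is an ordered partition of a fixed $kS$-set into $k$-sets, and each value has probability at most $2^{hkS}S^{-kS}$. In this case put $D:=(eS)^k$.*

*For each $i\in[K]$ and each permutation $\sigma$ of $[S]$, let $\mathcal L_{i,\sigma}$ be a set of at most $(2^{-(h+4\delta)k}D)^{n_i}$ tuples. If $i,\sigma$ are uniform and $i,\sigma,X$ are independent, then*

$$\Pr\big[(X_{\sigma(1)},\dots,X_{\sigma(n_i)})\in\mathcal L_{i,\sigma}\big]\le\eta .$$

*Proof.* We first construct positive functions $L_1,\dots,L_S$ of $X$ such that

$$\Pr\Big[X_J=x,\ \prod_{j\in J}L_j\le\lambda\Big]\le2\lambda\qquad\text{for all }x,\ \lambda>0,\ |J|\le n_K,\tag{2.1}$$

$$\Pr\Big[\prod_{j\le S}(DL_j)>2^{(h+\delta)kS}\Big]\le\eta/4.\tag{2.2}$$

We use the following observation. Let $Y_1,Y_2,\dots$ be finitely many discrete random variables, let $q_v$ be the conditional law of $Y_v$ given its predecessors, and let the $G_v$ be fixed sets. Then $\prod_v\mathbf 1[Y_v\in G_v]/q_v(G_v)$ has expectation at most one, where $0/0:=0$. Hence

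$$\Pr\Big[Y_v\in G_v\text{ for all }v,\ \prod_vq_v(G_v)\le\lambda\Big]\le\lambda.\tag{2.3}$$

In case (i), let $L_j$ be the conditional probability of the observed $X_j$ given its predecessors. Then (2.1) follows from (2.3), and (2.2) from the hypothesis.

In case (ii), order the ground set and let $Y_v\in[S]$ be the index of the block containing $v$. Put

$$\bar q_v(j):=\min\{q_v(j),S^{-1/2}\},\qquad L_j:=\exp\Big(-\sum_v\bar q_v(j)\Big)\prod_{v\in X_j}q_v(j).$$

The event $X_J=x$ corresponds to $G_v=\{j\}$ for $v\in x_j$, and $G_v=[S]\setminus J$ for all other $v$. On this event, $1-a\le e^{-a}$ gives

$$\prod_vq_v(G_v)\le \exp\big(k|J|^2S^{-1/2}\big)\prod_{j\in J}L_j\le2\prod_{j\in J}L_j.$$

This proves (2.1). Next,

$$\prod_j(DL_j)=e^{\Delta}\prod_v\big(Sq_v(Y_v)\big)\le e^\Delta2^{hkS},\qquad \Delta:=\sum_v\Big(1-\sum_j\bar q_v(j)\Big)\ge0.$$

The numbers $\log(Sq_v(Y_v))$ have sum at most $hkS$. The negative part of each has expectation at most 2, since $\Pr[Sq_v(Y_v)\le2^{-a}]\le2^{-a}$. Therefore

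$$\mathbb E\Delta\le\sum_v\Pr\big[q_v(Y_v)>S^{-1/2}\big]\le\frac{2(h+2)kS}{\log S}.$$

Markov's inequality gives (2.2) for large $S$.

We now treat both cases together. Each $X_j$ takes at most $D$ values, so by (2.1) the negative part of $\log(DL_j)$ has expectation at most 3. Put $a_j:=k^{-1}\max\{0,\log(DL_j)\}$. By (2.2) and Markov's inequality, the mean of $a_1,\dots,a_S$ is at most $h+2\delta$, except with probability $\eta/4+3/(\delta k)\le\eta/2$.

Fix an outcome with this property. Truncate the $a_j$ at $n_i$ and apply Chebyshev's inequality for sampling without replacement. The mean of $a_{\sigma(1)},\dots,a_{\sigma(n_i)}$ exceeds $h+3\delta$ with probability at most

$$\frac1S\sum_j\Big(n_i\mathbf 1[a_j>n_i]+\frac{a_j^2}{\delta^2n_i}\mathbf 1[a_j\le n_i]\Big).$$

Since $n_{i+1}\ge 2n_i$, these bounds have sum over $i$ at most $2(h+2\delta)(1+\delta^{-2})$. Their average is thus at most $\eta/4$ for large $K$.

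Outside all these exceptions, the sample $J$ satisfies $\prod_{j\in J}L_j\le(2^{(h+3\delta)k}/D)^{n_i}$. For fixed $i,\sigma$, by (2.1), the probability that this holds and the sampled tuple lies in $\mathcal L_{i,\sigma}$ is at most $2\cdot2^{-\delta k}\le\eta/4$. $\square$

## 3. Main result

Let $m=k\ell$ and $b=(1,\dots,1)$. Let the columns of $A$ be the incidence vectors of all $k$-subsets of $[m]$. We write $\mathrm P_1(m,k)$ for the integer hull in (1.1), and $\mathrm P'(m,k)$ for the first Chvátal closure. The vertices of $\mathrm P_1(m,k)$ are the partitions of $[m]$ into $\ell$ blocks of size $k$.

**Theorem 3.1.** *For every $\varepsilon>0$ there is a $k_0$ with the following property. Let $k\ge k_0$, and let $m$ be a multiple of $k$, sufficiently large in terms of $k$ and $\varepsilon$. Then every polyhedron $Q$ with $\mathrm P_1(m,k)\subseteq Q\subseteq\mathrm P'(m,k)$ has $\operatorname{xc}(Q)\ge2^{(1-\varepsilon)m}$. In particular,*

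$$2^{(1-\varepsilon)m}\le\operatorname{xc}(\mathrm P_1(m,k))\le m^k2^m.$$

### 3.1. Discussion

(a) Let $p$ be a prime and let $u\in\mathbb F_p^m$ satisfy $u([m])=1$. Then

$$\sum_{B:\,u(B)\ne0}x_B\ge1\tag{3.1}$$

is valid for $\mathrm P'(m,k)$. To see this, choose integers $v_i\equiv-u_i \pmod p$. The multipliers $v_i/p$ give Gomory's fractional cut $\sum_B\{v(B)/p\}x_B\ge(p-1)/p$, which implies (3.1). These are the only inequalities we use.

(b) At a partition with block sums $z=(u(B_j))_j$, the slack of (3.1) is $|z|-1$. We construct a signed measure on the vectors $z$ under which the slack is negative. The measure becomes nonnegative when the blocks are merged into classes, provided that one class holds a clear majority and the very small classes have little total weight. Merging without a majority class costs a rectangle almost one bit per element. This is the source of the base 2.

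(c) We first make this precise for a bounded number of blocks, and then localize a large instance by sampling. The localization is inspired by [19]. The comparison of rectangles with simple nonnegative functions of $z$ is in the spirit of the lifting theorems [8, 9, 13].

For the rest of the proof, assume $\varepsilon<1/2$ and fix

$$\delta:=\varepsilon/13,\qquad\gamma:=\delta^4/40,\qquad\tau:=2^{-1/\gamma},\qquad p\text{ prime with }\gamma\log p\ge12/\delta.\tag{3.2}$$

### 3.2. A signed measure

Put $Z_N:=\{z\in\mathbb F_p^N\mid\sum_jz_j=1\}$. Consider a partition $\mathcal P$ of $[N]$ into *classes*. A class $a$ has weight $\theta_a:=|a|/N$. It is *small* if $\theta_a<\tau$, and *large* otherwise.

Call $\mathcal P$ *dominated* if some class has weight at least $1/2+\delta$ and the small classes have total weight at most $2\gamma$. Let $\phi_{\mathcal P}$ map $z$ to the vector of its sums over the classes.

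**Proposition 3.2.** *There are constants $t_0,w$ such that, for all large $N$, some $W_N:Z_N\to\mathbb R$ has the following properties.*

(a) *$\sum_z|W_N(z)|\le w$, and $W_N(z)=0$ if $|z|>t_0$.*

(b) *$\sum_zW_N(z)(|z|-1)\le-1/2$.*

(c) *If $\mathcal P$ is dominated, then $W_N$ has nonnegative sum on each fibre of $\phi_{\mathcal P}$.*

*Proof.* For $t\ge1$, let $\nu_t$ be the law of $\sum_{s\le t}a_se_{j_s}$. Here the $j_s$ are independent and uniform in $[N]$, and $(a_s)$ is independent of them and uniform in $Z_t$. For a large integer $r$, consider the majority polynomial

$$G(x)=\sum_{t=1}^{2r+1}G_tx^t:=(2r+1)\binom{2r}r\int_0^x s^r(1-s)^r\,ds.$$

It satisfies $G(x)+G(1-x)=1$ and vanishes to order $r+1$ at $0$. Put

$$M:=\lceil1/\tau\rceil,\qquad\Lambda:=\lceil4(2r+1)/\delta^2\rceil,\qquad t_0:=\Lambda+2r+1+M,$$

$$\omega:=(2r+1)e^{-2\delta^2r},\qquad c:=(4p/\tau)^M\,\omega\,(1-2\gamma)^{-t_0}.$$

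For large $r$ we have $t_0\le10r/\delta^2$, and hence $(1-2\gamma)^{-t_0}\le e^{4\gamma t_0}\le e^{\delta^2r}$. So we may fix $r$ with $ct_0\le1/4$. Define

$$W_N:=\sum_tG_t\nu_t+c\,\nu_{t_0}.$$

Then (a) holds with $w:=c+\sum_t|G_t|$.

(b) Under $\nu_t$, a given coordinate is nonzero with probability

$$N^{-t}+(1-1/p)\big(1-(1-1/N)^t-N^{-t}\big).$$

Multiplying by $G_t$ and summing over $t$ gives $G(1/N)$. So the sum in (b) is at most $NG(1/N)-1+ct_0$, and $NG(1/N)\to0$.

(c) Let $\mathcal X:=[0,\frac12-\delta]\cup[\frac12+\delta,1]$. At complex points within distance $\delta^2/4$ of $\mathcal X$ we have $|4x(1-x)|\le1-2\delta^2$, and so $|G'(x)|\le\omega$. By Cauchy's estimate,

$$|G^{(j)}|\le\Lambda^j\omega\quad\text{on }\mathcal X\qquad(1\le j\le2r+1).\tag{3.3}$$

Also, on $\mathcal X$ the polynomial $G$ is within $\omega$ of the indicator of $x>1/2$.

For a nonempty set $I$ of classes, let $\lambda_I$ be the uniform law on the vectors in $\mathbb F_p^{\mathcal P}$ that have sum 1 and vanish outside $I$. If $j_1,\dots,j_t$ meet exactly the classes in $I$, then $\phi_{\mathcal P}(z)$ has conditional law $\lambda_I$. By inclusion–exclusion, the image of $\sum_tG_t\nu_t$ under $\phi_{\mathcal P}$ is $\sum_Ic_I\lambda_I$, where

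$$c_I:=\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\,G\Big(\sum_{a\in I'}\theta_a\Big).$$

Let $H$ be the set of small classes in $I$, and put $\theta^H:=\prod_{a\in H}\theta_a$. We claim that

$$c_I\ge-2^M\omega\,\Lambda^{|H|}\theta^H,\qquad\text{and}\qquad c_I=0\ \text{ if }|H|>2r+1.$$

Suppose first that $H\ne\emptyset$. Fix the large classes in $I'$, in one of at most $2^M$ ways. The remaining alternating sum is, up to sign, an integral of $G^{(|H|)}$ over a box of volume $\theta^H$. The argument stays in $\mathcal X$, whether or not the majority class was chosen. So (3.3) applies, and the integral vanishes if $|H|>2r+1$.

If $H=\emptyset$, replace $G$ by the indicator of $x>1/2$. This changes $c_I$ by at most $2^M\omega$. The resulting sum is 1 if $I$ consists of the majority class alone, and 0 otherwise. The claim follows.

Let $H^+$ consist of $H$ and all the large classes. Then $\lambda_I\le p^M\lambda_{H^+}$, and at most $2^M$ sets $I$ have the same $H$. Thus

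$$\sum_Ic_I\lambda_I\ge-(4p)^M\omega\sum_{|H|\le2r+1}\Lambda^{|H|}\theta^H\lambda_{H^+}.\tag{3.4}$$

On the other hand, if $|H|\le2r+1$, then $t_0$ draws meet exactly $H^+$ with probability at least

$$\tau^M\Lambda^{|H|}\theta^H(1-2\gamma)^{t_0}.$$

To see this, let the first draws visit the large classes in a fixed order. Assign one later draw to each class of $H$, in at least $\Lambda^{|H|}$ ways, and let all other draws fall in large classes. By the choice of $c$, the image of $c\nu_{t_0}$ therefore compensates (3.4). $\square$

### 3.3. A bounded number of blocks

Fix $N$ as in Proposition 3.2, and let $E$ be a set of size $d:=kN$. Let $U:=\{u\in\mathbb F_p^E\mid u(E)=1\}$. Let $Y$ be the set of maps $y:E\to[N]$ whose fibres all have size $k$. Define $z(u,y)\in Z_N$ by $z(u,y)_j:=u(y^{-1}(j))$.

**Proposition 3.3.** *Let $k$ be sufficiently large in terms of $N$ and the constants (3.2). For all probability measures $\alpha$ on $U$ and $\beta$ on $Y$, there are sets $U^*\subseteq U$ and $Y^*\subseteq Y$ with*

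$$|U^*|\le p^{(1-\gamma/2)d},\qquad|Y^*|\le2^{-(1-4\delta)d}N^d,\tag{3.5}$$

*such that, under $\alpha\otimes\beta$ and with $z=z(u,y)$,*

$$\mathbb E\,W_N(z)\ge-\mathbb E\big(|W_N(z)|\,\mathbf 1[u\in U^*\text{ or }y\in Y^*]\big)-3w/k.\tag{3.6}$$

*Proof.* For $T\in\mathbb F_p^N$ we have $\langle T,z(u,y)\rangle=\langle u,T\circ y\rangle$. Given a rectangle of positive measure, let $\mathcal T$ be the subspace of those $T$ for which this function is constant on the rectangle. It contains the all-ones vector. Call the rectangle *regular* if, for every $T\notin\mathcal T$, the conditional expectation of $\chi(\langle T,z\rangle)$ on it has modulus at most $1/d$.

*Step 1: apart from a set of measure at most $2/k$, the set $U\times Y$ splits into at most $2^{\gamma d/2}$ regular rectangles.*

Fix a small $\xi>0$. We describe one round of splitting of a rectangle, writing $\alpha,\beta$ for its normalized measures.

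Choose an affine subspace $V\subseteq\mathbb F_p^E$ that maximizes $p^{-\xi\dim V}$ times the measure of the remaining rows in $V$. Remove these rows as one group. Repeat until the remaining measure is at most $1/d$, and discard what is left. Comparison with the whole space shows that each group has measure at least $p^{-\xi d}/d$.

Treat the columns likewise, with a family $(V_T)_{T\in\mathbb F_p^N}$ of affine subspaces. The family maximizes $p^{-\xi\sum_T\dim V_T}$ times the measure of the remaining $y$ with $T\circ y\in V_T$ for all $T$. Each column group has measure at least $p^{-\xi p^Nd}/d$.

Consider the product of a row group and a column group. If it is regular, keep it. Otherwise choose a $T$ that violates regularity, and apply Lemma 2.3, with $\xi^2$ in place of $\xi$, to the conditional laws of $u$ and $T\circ y$. We obtain cosets of $L$ and $L^\perp$, each of conditional measure at least $p^{-\xi^2d}$.

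By maximality, their intersections with $V$ and $V_T$ have codimension at most $\xi d$ in $V$ and $V_T$ respectively. Hence $V$ meets at most $p^{\xi d}$ cosets of $L$, and $V_T$ meets at most $p^{\xi d}$ cosets of $L^\perp$. On a product $(u_1+L)\times(x_1+L^\perp)$ we have

$$\langle u,x\rangle=\langle u,x_1\rangle+\langle u_1,x\rangle-\langle u_1,x_1\rangle.$$

So the product of the two groups splits into at most $p^{2\xi d+2}$ rectangles on which $\langle T,z\rangle$ is constant. Those of positive measure enter the next round, with a larger $\dim\mathcal T$.

There are at most $N$ rounds, and each discards measure at most $2/d$. The final number of rectangles is at most $(d^2p^{\xi(p^N+3)d+2})^N$. This is at most $2^{\gamma d/2}$ if $\xi$ is small and $d$ is large.

*Step 2: the contribution of a regular rectangle $U_0\times Y_0$.*

Let $\mathcal P$ put $j$ and $j'$ in the same class when $T_j=T_{j'}$ for all $T\in\mathcal T$. By Fourier inversion, the conditional law of $z$ is pointwise within $1/d$ of the uniform law on a coset of $\mathcal T^\perp$ in $Z_N$. This coset is a union of fibres of $\phi_{\mathcal P}$. If $\mathcal P$ is dominated, Proposition 3.2 shows that the conditional expectation of $W_N(z)$ is at least $-w/d$.

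Suppose that $\mathcal P$ is not dominated. Put

$$L_0:=\operatorname{span}\{T\circ y\mid T\in\mathcal T,\ y\in Y_0\}.$$

The set $U_0$ lies in a coset of $L_0^\perp$. If $\dim L_0\ge\gamma d$, then $|U_0|\le p^{(1-\gamma)d}$, and we put $U_0$ into $U^*$.

Otherwise the vectors of $L_0$ are determined by their entries on some set $I\subseteq E$ with $|I|<\gamma d$. For $y\in Y_0$, the restriction $y|_I$ then determines $T\circ y$ for every $T\in\mathcal T$. It therefore determines the class of every $y(i)$. Writing $\theta(y(i))$ for the weight of that class, we get

$$|Y_0|\le N^d\max_{y\in Y_0}\prod_{i\notin I}\theta(y(i)).$$

If all weights are below $1/2+\delta$, the product is at most $(1/2+\delta)^{(1-\gamma)d}\le2^{-(1-3\delta-\gamma)d}$. If the small classes have total weight above $2\gamma$, then more than $\gamma d$ factors are below $\tau$, because the fibres of $y$ have equal sizes. The product is then at most $\tau^{\gamma d}=2^{-d}$. In both cases we put $Y_0$ into $Y^*$.

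Summing over the rectangles of Step 1 gives (3.5), since $3\gamma/2\le\delta$. The discarded set and the dominated rectangles together contribute at least $-2w/k-w/d$. This proves (3.6). $\square$

### 3.4. Proof of Theorem 3.1

Let $\Sigma$ be the slack matrix of (3.1). Its rows are the vectors $u$ with $u([m])=1$. Its columns are the unordered partitions of $[m]$ into $k$-sets. Its entries are at most $\ell$.

**Constants.** The *type* of a vector $z$ is the multiset of its nonzero entries. Let $\Theta$ be the finite set of types with sum 1 and at most $t_0$ members. We choose the remaining constants in this order.

1. Choose $\eta>0$ with $4\eta wt_0|\Theta|\le1/8$.
2. Choose $K$ large enough for Proposition 2.4 with $h=2/\delta$ and with $h=1-9\delta$.
3. Put $\mathcal N:=\{2^iN_0\mid i\in[K]\}$, where $N_0$ is so large that each $N\in\mathcal N$ satisfies Proposition 3.2 and
$$t_0\le\gamma N/4,\qquad t_0\log(eN)\le\delta N.\tag{3.7}$$
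4. Let $k$ be large enough for Propositions 2.4 and 3.3, with $\log(ekp)\le\delta k/2$ and $3wNp^N/k\le1/8$ for all $N\in\mathcal N$.

Finally let $\ell$ be large, and put

$$\ell_1:=\lfloor\delta\ell\rfloor,\qquad\ell_2:=\ell-\ell_1,\qquad\rho:=2^{-(1-12\delta)m}.$$

For $z\in Z_N$, let $\mu_z$ be uniform on the pairs $(u,\pi)$ such that $\pi=(B_1,\dots,B_\ell)$ is an ordered partition into $k$-sets and $(u(B_j))_j=(z,0,\dots,0)$. There are $p^{m-\ell}m!/k!^\ell$ such pairs. Forgetting the order gives a measure on the entries of $\Sigma$. This measure depends only on the type $a$ of $z$, and we also denote it by $\mu_a$.

**Localization.** Fix a rectangle $R$ of $\Sigma$. For $N\in\mathcal N$, split the labels $[\ell]$ into $J=[N]$ and sets $J_0,J_1,J_2$ of sizes $N$, $\ell_1-N$, $\ell_2-N$. The *context* $\mathcal C$ of $(u,\pi)$ consists of:

- the set $E:=\bigcup_{j\in J}B_j$;
- the blocks $B_j$ for $j\in J_0\cup J_1$;
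- the restriction of $u$ to $\bigcup_{j\in J_0\cup J_2}B_j$.

Let $y:E\to[N]$ record the blocks inside $E$. Given $\mathcal C$, the support of $\mu_z$ is the product of three sets:

- the pairs $(u|_E,y)$ with block sums $z$;
- the choices of $u$ on the blocks labelled by $J_1$, with zero block sums;
- the choices of the blocks labelled by $J_2$, with zero block sums.

The first set has size $|Y|p^{d-N}$ for every $z$, and the other two do not depend on $z$. So the law of $\mathcal C$ does not depend on $z$.

The second factor affects only the row, and the third only the column. Averaging the indicator of $R$ over these two factors therefore gives a nonnegative function of $u|_E$ times a nonnegative function of $y$. After normalization, we obtain $h_{\mathcal C}\ge0$ and probability measures $\alpha_{\mathcal C},\beta_{\mathcal C}$, all independent of $z$, such that

$$\mu_z\big(R,\ u|_E=u',\ y=y'\ \big|\ \mathcal C\big)=h_{\mathcal C}\,\alpha_{\mathcal C}(u')\,\beta_{\mathcal C}(y')\,\mathbf 1[z(u',y')=z].$$

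Proposition 3.3 gives sets $U^*_{\mathcal C}$ and $Y^*_{\mathcal C}$. Let $\mathcal B_N$ be the event that $u|_E\in U^*_{\mathcal C}$ or $y\in Y^*_{\mathcal C}$. Multiply (3.6) by $h_{\mathcal C}$ and average over $\mathcal C$. This gives

$$\sum_{z\in Z_N}\Big(W_N(z)+\frac{3w}k\Big)\mu_z(R)\ge-\sum_{z\in Z_N}|W_N(z)|\,\mu_z(R\cap\mathcal B_N).\tag{3.8}$$

**Lemma 3.4.** *Let $a\in\Theta$. For each $N\in\mathcal N$, let $z^N\in Z_N$ have type $a$. Then*

$$\frac1K\sum_{N\in\mathcal N}\mu_{z^N}(R\cap\mathcal B_N)\le4\eta\,\mu_a(R)+\rho.$$

*Proof.* We may assume $\mu_a(R)\ge\rho$, and we condition on $R$ throughout. Let $t$ be the size of $a$. Let $J'\subseteq J$ be the set of zero positions of $z^N$, and put $N':=|J'|=N-t$. The $K$ values of $N'$ at least double at each step, so they can serve as the $n_i$ in Proposition 2.4.

We use two sets of free labels: $F=J'\cup J_1$ for the rows, and $F=J'\cup J_2$ for the columns. In each case $S:=|F|$ does not depend on $N$. Thus, after renaming labels, the probability space and the set $F$ are the same for all $N\in\mathcal N$.

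The conditional measure is invariant under permutations of the labels in $F$, because the columns of $\Sigma$ are unordered partitions. We may therefore apply a uniform permutation $\sigma$ of $F$ before testing $\mathcal B_N$. The blocks that receive the labels $J'$ then form a uniform sample of $N'$ free blocks.

*Rows.* Here $S=\ell_1-t\ge\delta\ell/2$. Let $\Gamma$ record $\pi$ and the values of $u$ outside the free blocks. It takes at most $p^{m-kS}m!/k!^\ell$ values. So, except with probability $\eta$, the conditional law of $X:=(u|_{B_j})_{j\in F}$ given $\Gamma$ is uniform on a set of size at least

$$\eta\rho\,p^{-\ell}p^{kS}\ge2^{-m}p^{kS}\ge2^{-(2/\delta)kS}p^{kS}.$$

The context is determined by $\Gamma,N,\sigma$. Given these, the event $u|_E\in U^*_{\mathcal C}$ puts the sample in a list. By (3.5), (3.7) and (3.2), this list has size at most

$$p^{(1-\gamma/2)kN}\le p^{kN'}p^{-\gamma kN/4}\le\big(2^{-(2/\delta+4\delta)k}p^k\big)^{N'}.$$

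Proposition 2.4(i) applies with $D=p^k$ and $h=2/\delta$. Averaged over $N$, the probability that $u|_E\in U^*_{\mathcal C}$ is at most $2\eta$.

*Columns.* Here $S=\ell_2-t\ge(1-2\delta)\ell$. Let $\Gamma$ record $u$ and the blocks that are not free. It takes at most $p^mm!/(k!^{\ell-S}(kS)!)$ values. So, except with probability $\eta$, the conditional law of $X:=(B_j)_{j\in F}$ given $\Gamma$ is uniform on a set of size at least

$$\eta\rho\,p^{-\ell}\frac{(kS)!}{k!^S}\ge\eta\rho\,(ekp)^{-\ell}S^{kS}\ge2^{-(1-11\delta)m}S^{kS}\ge2^{-(1-9\delta)kS}S^{kS}.$$

Given $\Gamma,N,\sigma$, the context is determined by the union of the sampled blocks. This union has at most $\binom{kS}{kN'}\le(eS/N')^{kN'}$ values. Put $D:=(eS)^k$. By (3.5) and (3.7), the event $y\in Y^*_{\mathcal C}$ puts the sample in a list of size at most

$$(eS/N')^{kN'}N^{kN}2^{-(1-4\delta)kN}\le D^{N'}(eN)^{tk}2^{-(1-4\delta)kN}\le\big(2^{-(1-5\delta)k}D\big)^{N'}.$$

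Proposition 2.4(ii) applies with $h=1-9\delta$. Averaged over $N$, the probability that $y\in Y^*_{\mathcal C}$ is at most $2\eta$. $\square$

**Separation.** Define a signed measure on the entries of $\Sigma$ by

$$\Phi:=\frac1K\sum_{N\in\mathcal N}\sum_{z\in Z_N}\Big(W_N(z)+\frac{3w}k\Big)\mu_z+4\eta w\sum_{a\in\Theta}\mu_a.$$

It does not depend on $R$. For each type $a\in\Theta$, apply Lemma 3.4 to the vectors $z^N$ of that type which maximize $\mu_z(R\cap\mathcal B_N)$. With (3.8) and Proposition 3.2(a), this gives

$$\Phi(R)\ge-w|\Theta|\rho\qquad\text{for every rectangle }R.$$

On the support of $\mu_z$, the slack equals $|z|-1$. Proposition 3.2(b) and the choice of constants therefore give

$$\langle\Phi,\Sigma\rangle\le-\tfrac12+\tfrac18+\tfrac18=-\tfrac14.$$

By Lemma 2.1,

$$\operatorname{xc}(Q)+1\ge\frac{2^{(1-12\delta)m}}{4\ell w|\Theta|}.$$

Since $\varepsilon=13\delta$, the lower bound follows for large $m$. The upper bound is (1.3). $\square$

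**Remark 3.5.** It is necessary that $k$ grow as $\varepsilon\to0$. Following Koivisto [12], keep in the network only the arcs that add a block containing the least uncovered element. A state reached after $j$ steps has $kj$ elements and contains $[j]$. Distinguishing $j\le m/(4k)$ from $j>m/(4k)$ shows that, for large $m$, there are at most $2^{(1-c_k)m}$ reachable states, with $c_k>0$. So the base is strictly less than 2 for each fixed $k$.

### 3.5. General right-hand sides and 0-1 programs

For $b\in\mathbb N^m$ with positive entries, put $h_i:=\lfloor\log(b_i+1)\rfloor$ and $h(b):=\sum_ih_i$.

**Corollary 3.6.** *For every $\varepsilon\in(0,1)$ there are $k$ and $h_0$ with the following property. For every positive integral vector $b$ with $h(b)\ge h_0$, there is a nonnegative integral matrix $A$ with at most $h(b)^k$ columns, each having at most $k$ nonzero entries and sum at most $k\max_ib_i$, such that*

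$$\operatorname{xc}(\mathrm P_1)\ge2^{(1-\varepsilon/2)h(b)}.$$

*If each $b_i+1$ is a power of two or is at least $2^{2/\varepsilon}$, then $\operatorname{xc}(\mathrm P_1)\ge\Pi(b)^{1-\varepsilon}$. The same bounds hold with $Ax\le b$ or $Ax\ge b$, and with 0-1 variables.*

*Proof.* Give row $i$ a set of $h_i$ tokens: $h_i-1$ ordinary tokens of weights $1,2,\dots,2^{h_i-2}$, and one top token of weight $b_i-2^{h_i-1}+1$. Each nonempty set $B$ of at most $k$ tokens defines a column, whose $i$-th entry is the total weight of the tokens of row $i$ in $B$. The multiplicity $\sum_{B\ni v}x_B$ of a token $v$ is linear in $x$.

The top token of row $i$ has weight greater than $b_i/2$, so its multiplicity is at most one on $\mathrm P_1$. Pass to the face where all top tokens have multiplicity one. On this face, the ordinary tokens used in row $i$ have total weight $2^{h_i-1}-1$. At an integral point this requires at least $h_i-1$ of them, counted with multiplicity, and equality holds only if each is used once.

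Imposing equality in every row gives a face whose vertices are the partitions of the tokens into sets of size at most $k$. Now fix fewer than $k$ singletons, so that the number of remaining tokens is a multiple $m'$ of $k$. Forbid all other sets of size less than $k$. The resulting face is $\mathrm P_1(m',k)$, with $m'>h(b)-k$.

Extension complexity does not increase on passing to a face. So Theorem 3.1, applied with $\varepsilon/4$, gives the first bound. Under the additional assumption, $h(b)\ge(1-\varepsilon/2)\log\Pi(b)$, which gives the second.

Finally, $Ax=b$ defines a face of each inequality version, and all vertices of the face constructed above are 0-1 vectors. $\square$

With $m=1$, every large capacity $b$ has a knapsack polytope with at most $(\log(b+1))^k$ items and extension complexity at least $b^{1-\varepsilon}$. With $b=(1,\dots,1)$, we obtain the bound $2^{(1-\varepsilon)m}$ for set covering and set packing with sets of size at most $k$.

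## 4. Conclusion

For set partitioning with large bounded column sums, the linear program given by the discrete Farkas lemma has essentially the best possible exponent among all exact linear extended formulations. Gomory cuts modulo a single prime, depending only on $\varepsilon$, already force this size.

The theorem makes no claim about algorithms or semidefinite formulations. The value of $k_0$ produced by the proof is very large, and we have not determined the optimal base for any fixed $k\ge2$. Corollary 3.6 also leaves a gap for small entries $b_i$ such that $b_i+1$ is not a power of two. The first such question is whether $b=(2,\dots,2)$ requires size $3^{(1-\varepsilon)m}$ with bounded column sums.
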